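# On the Model Complexity of Deep Gaussian Kernel Networks of Fixed Width and Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the capacity of the kernelized multilayer perceptron (kMLP) of Duan, Yu, Chen and Principe grows with depth when the kernel is Gaussian. Their complexity bound is exponential in the depth. We fix the input domain $[-1,1]^{d_0}$, the width $d$, and a sufficiently large bound on the $\ell_1$ norm of each unit's coefficients. For large depth $l$ and at most $m$ centers per layer, with $m$ above a constant, the largest set shattered with unit margin has size of order

$$V=l\min\{m,(l/\log l)^{d_0}\}+l^2\min\{m,(l/\log l)^d\}.$$

The worst-case Gaussian complexity on $N\ge V$ examples has order $\sqrt{V/N}$. Both statements are sharp up to constants that depend only on the fixed quantities. With a scalar input and unrestricted centers, the capacity therefore has order $l^{d+2}/\log^d l$. The main contribution is the lower bound, whose construction uses bounded coefficients and takes all centers from the sample. For $d_0\le d$, it also gives the optimal order of the number of centers a layer must keep when a network is pruned. With the Laplace kernel and unrestricted centers, in contrast, the capacity is exponential in the depth even at width one.

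## 1 Introduction

A kMLP is a feedforward network whose units are kernel machines, each centered at the current representations of some training examples. Duan et al. (2020) analyzed this model and proposed a layer-wise algorithm for training it. Their Proposition 3.2 bounds its Gaussian complexity by

$$2d_1\Big(\prod_{i=2}^l A_iL_id_i\Big)\mathcal G_N(\Omega).$$

Here $d_i$, $A_i$ and $L_i$ are the width, coefficient norm and kernel Lipschitz constant of layer $i$, and $\Omega$ is the class of first-layer units. They interpret the bound as saying that expressive power is linear in the width of each layer and roughly exponential in the depth. They also suggest discarding centers to speed up the upper layers.

We ask how far the bound can be improved and how many centers can be discarded. We answer both questions for the Gaussian kernel, bounded inputs, fixed dimensions and a fixed, sufficiently large norm bound.

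In this regime the capacity is polynomial in the depth, and the width sets the degree. With unrestricted centers and $d_0\le d$, the capacity has the order of

$$\underbrace{l}_{\text{layers}}\ \times\ \underbrace{(l/\log l)^d}_{\text{numbers stored per layer}}\ \times\ \underbrace{l}_{\text{bits read from each number}}.$$

The upper bound follows from known approximation and covering techniques. The difficulty is to show that one network attains all three factors at once. Standard memorization constructions use spare coordinates to carry addresses and stored bits. Here each spare coordinate would lower the exponent by one. Those constructions also use exact identity and threshold gates, or simulate them with unbounded weights, and neither option is available. Finally, the centers of a kMLP move whenever an earlier layer changes. We replace the gates with three dynamical systems that Gaussian layers can implement under these constraints.

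The hard distributions are finitely supported and contain very close points. The results concern the hypothesis class, and make no claim about which hypothesis a training algorithm finds.

## 2 Setting and Notations

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\mathbf e_j$ for the standard basis vectors. The kernel is $k(\mathbf u,\mathbf v)=e^{-\|\mathbf u-\mathbf v\|^2}$, and the input domain is $\mathbb X=[-1,1]^{d_0}$.

A kMLP of depth $l$, width $d$ and norm at most $A$ is the function $\mathbf G_l$ defined by $\mathbf G_0(\mathbf x)=\mathbf x$ and

$$\mathbf G_i(\mathbf x)=\mathbf b_i+\sum_\nu \boldsymbol\alpha_{i,\nu}\,k\big(\mathbf G_{i-1}(\mathbf x_{i,\nu}),\mathbf G_{i-1}(\mathbf x)\big)\in\mathbb R^{d_i}.$$

Here $d_1=\dots=d_{l-1}=d$ and $d_l=1$. The sums are finite, and $\sum_\nu|\alpha^j_{i,\nu}|\le A$ for every layer $i$ and coordinate $j$. We call both the points $\mathbf x_{i,\nu}$ and their representations *centers*. Hidden biases cancel in the next layer and may be set to zero. We require $|b_l|\le A$, since an unbounded output bias makes the Gaussian complexity infinite.

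For $S\subseteq\mathbb X$, let $\mathbb F_{l,m}(S)$ be the class of such networks with at most $m$ centers per layer, all taken from $S$. Different layers may keep different centers, as in the accelerated model of Duan et al. The case $m=\infty$ is their default model, in which every example is available as a center.

A set $X_0$ is *shattered with margin $\gamma$* if, for every $y\in\{\pm1\}^{X_0}$, some network $F$ satisfies $y_{\mathbf x}F(\mathbf x)\ge\gamma$ on $X_0$. Let $\operatorname{fat}(l,m)$ be the largest size of a subset of $\mathbb X$ shattered with margin 1 by $\mathbb F_{l,m}(\mathbb X)$.

For an i.i.d. sample $S=(\mathbf X_1,\dots,\mathbf X_N)$ from a distribution $P$ on $\mathbb X$, and independent standard normal variables $Z_n$, define

$$\mathcal G_N(l,m;P)=\mathbb E\sup_{F\in\mathbb F_{l,m}(S)}\frac1N\sum_{n=1}^N Z_nF(\mathbf X_n).$$

The positive constants $c,C$ may change between occurrences and depend only on $d_0,d,A$.

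We often use the following *stability* property. Moving the argument and the centers of a layer by at most $\delta$ moves its output by at most $C\delta$, whatever the number of centers. Hence errors of size $\delta$, introduced at the inputs or in each of $n$ layers, change the final output by at most $C^n\delta$.

## 3 Model Complexity of a Gaussian kMLP

All proofs are in the Appendix. For $l\ge3$, put

$$\kappa=\frac l{\log l},\qquad V=l\min\{m,\kappa^{d_0}\}+l^2\min\{m,\kappa^d\}.$$

### 3.1 Matching Bounds

**Theorem 3.1.** *For all $d_0,d\ge1$ there are $A_0,m_0$ with the following property. For every $A\ge A_0$ there are $c,C,l_0$ such that, whenever $l\ge l_0$ and $m_0\le m\le\infty$,*

$$cV\le\operatorname{fat}(l,m)\le CV,$$

*and, for every $N\ge V$,*

$$c\sqrt{V/N}\le\sup_P\mathcal G_N(l,m;P)\le C\sqrt{V/N}.$$

The first term of $V$ comes from the input layer and the second from the remaining layers. The second term does not involve $d_0$, so even a scalar input can use the full capacity of $d$-dimensional hidden layers.

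### 3.2 Discarding Centers

The upper bounds rest on a pruning statement that needs no assumption on the hidden representations.

**Proposition 3.2.** *Let $A>0$, $m\ge1$, $l\ge3$, $0<\varepsilon\le1$ and $\lambda=l+\log(1/\varepsilon)$. Every $F\in\mathbb F_{l,m}(S)$ is uniformly within $\varepsilon$ of a member of the same class whose $i$th layer keeps at most $C(\lambda/\log\lambda)^{d_{i-1}}$ of the original centers. Moreover, the uniform covering numbers of $\mathbb F_{l,m}(\mathbb X)$ satisfy*

$$\log\mathcal N(\varepsilon)\le CV\big(1+\log(1/\varepsilon)\big)^{1+\max(d_0,d)}.\tag{1}$$

For $d_0\le d$, it follows that $C\kappa^d$ centers per layer always suffice at accuracy $1/2$. The lower bound shows that this order is optimal.

**Corollary 3.3.** *Let $d_0\le d$ and $A\ge A_0$, and let $l$ be large. Some member of $\mathbb F_{l,\infty}(\mathbb X)$ is not uniformly within $1/2$ of any member of $\mathbb F_{l,\lfloor c\kappa^d\rfloor}(\mathbb X)$.*

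### 3.3 Width, Depth and Hidden Targets

For ReLU networks of fixed width, the VC dimension is $O(l^2\log l)$ whatever that width is (Bartlett et al., 2019). In a Gaussian kMLP, removing one unit from each hidden layer can cost a polynomial factor in depth.

**Corollary 3.4.** *Fix $d_0\le d<d'$, a sufficiently large $A$, and any $A'>0$. Suppose that every kMLP of width $d'$, depth $l$ and norm at most $A$ is uniformly within $1/2$ of one of width $d$, depth $l'\ge3$ and norm at most $A'$. Then, as $l\to\infty$,*

$$l'\ge l^{(d'+2)/(d+2)-o(1)}.$$

Eq. (1) also limits when the hidden targets of Duan et al. can be reached. Suppose that the last hidden representation has kernel values at least $2/3$ within classes and at most $1/3$ across classes. An output unit with one center per class and coefficients $\pm3$ then has margin 1. By (1), at most $e^{CV}$ labelings of any sample admit such a representation. For $d_0\le d$, reaching it for half of the labelings of $N$ points requires $l\ge c(N\log^dN)^{1/(d+2)}$.

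### 3.4 Does the Choice of Kernel Matter?

The complexity bound of Duan et al. assumes no smoothness beyond a Lipschitz condition. Under that condition alone, exponential growth does occur.

**Proposition 3.5.** *Replace the kernel by $e^{-|u-v|}$, and let $d_0=d=1$, $A=4$ and $l\ge2$. Then $\operatorname{fat}(l,\infty)\ge\lfloor2^{l/2-1}\rfloor$.*

## 4 A Construction for the Lower Bound

The network has three consecutive parts:

1. A fixed stack folds the input interval into a curve that nearly fills $[-1,1]^d$.
2. A label-dependent stack writes a value and a slope at each of many sites.
3. A fixed stack reads many bits from each slope.

We describe the writing part first. In this section and the corresponding proofs, constants depend only on the dimension. They determine $A_0$ and $m_0$.

**Writing values and slopes**

We iterate a layer that carries points from a repelling fixed point to an attracting one. Blocks of $K^d$ sites pass, one block per layer, through a small cube between the two fixed points. A small perturbation of that layer writes on the current block and has little effect on the others.

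**Lemma 4.1.** *Let $L,K\ge1$ be integers and $Q=\exp(C(L+K\log 2K))$. There exist*

- *$LK^d$ curves $\mathbf x_\sigma:[0,1/Q]\to[-1,1]^d$,*
- *numbers $z^0_\sigma\in[0,3/2]$ and $\zeta^0_\sigma\in[-Q,Q]$, and*
- *a set $S_0\subset[-1,1]^d$ of at most $CLK^d$ points, containing $\pm\mathbf e_1$,*

*with the following property. For any $z_\sigma,\zeta_\sigma$ within $1/Q$ of $z^0_\sigma,\zeta^0_\sigma$, some kMLP $g:\mathbb R^d\to\mathbb R$ satisfies $g(\pm\mathbf e_1)=\pm1$ and*

$$|g(\mathbf x_\sigma(t))-z_\sigma-\zeta_\sigma t|\le Qt^2\qquad\text{for all }\sigma\text{ and }0\le t\le1/Q.$$

*This kMLP has depth $L$, width $d$, norm at most $C$, and at most $CK^d$ centers per layer, all from $S_0$.*

**Reading bits**

We next iterate a chaotic map whose two centers are fixed points of the map itself. The same two examples can therefore serve as centers at every depth. Superscripts on maps denote iterates.

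**Lemma 4.2.** *There are constants $\eta,\gamma>0$ and $s_*$, and a function*

$$f(s)=b+\alpha_+e^{-\eta^2(s-1)^2}+\alpha_-e^{-\eta^2(s+1)^2}$$

*with $f(\pm1)=\pm1$, for which the following holds. Given $Q\ge2$ and integers $J\ge1$ and $T\ge C(J+\log Q)$, there are $t_1,\dots,t_J\in(0,1/Q]$ such that, for all $z^0\in[0,3/2]$, $\zeta^0\in[-Q,Q]$ and $y\in\{\pm1\}^J$, some $z,\zeta$ within $1/Q$ of $z^0,\zeta^0$ satisfy*

$$|s-z-\zeta t_j|\le Qt_j^2\quad\Longrightarrow\quad y_j\big(f^T(s)-s_*\big)\ge\gamma\qquad(1\le j\le J).$$

**Filling the cube**

The last lemma removes any need for a $d$-dimensional input.

**Lemma 4.3.** *For every $n\ge1$ there is a stack of $n$ kMLP layers of width $d$, mapping $[-1,1]$ into $\mathbb R^d$, whose image comes within $C(3/4)^n$ of every point of $[-1,1]^d$. It has norm at most $C$ and at most $C$ centers per layer, all from $[-1,1]$.*

Together, the lemmas shatter $LK^dJ$ points at depth $O(L+K\log 2K+J)$. Taking $L$ and $J$ of order $l$, and $K$ of order $\min\{m^{1/d},\kappa\}$, gives the second term of $V$.

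## 5 Related Works

The closest general result is due to Sonoda et al. (2026). They prove a layerwise covering bound for compositions of Lipschitz maps. They show that it is attained by specially designed layer classes that write, shift and expand symbols, with entropy of order $l^2$ in the parametric case. Their bound, combined with the entropy estimate of Kühn (2011) for Gaussian RKHS balls, already gives our upper bound when $m=\infty$. The moment matching in Proposition 3.2 is also standard for Gaussian mixtures (Ghosal & van der Vaart, 2001). Our contribution is to show that the kMLP itself attains this bound at a constant output margin, including the logarithmic factor and the dependence on $m$. We know of no earlier lower bound for this model whose degree in the depth grows with the width.

For other deep kernel models, Zhang and Zhang (2023) give generalization bounds through pseudo-dimensions and Rademacher chaos complexity. Mohammadigohari and Sang (2027) bound the Gaussian complexity of Gaussian kernel ladders by a product over layers. Without norm constraints, Koiran and Sontag (1997) obtain quadratic VC dimension for sigmoidal networks, and Schmitt (2002) obtains superlinear VC dimension for radial basis function networks.

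Reading many labels from one real number is the bit-extraction idea of Bartlett, Maiorov and Meir (1998), sharpened by Bartlett et al. (2019). Lemma 4.2 adapts the classical shattering of a geometric sequence by $t\mapsto\sin(\zeta t)$ (Vapnik, 2000). Lemma 4.3 uses the overlapping-contraction mechanism behind the blenders of Bonatti and Díaz (1996).

## 6 Conclusion

For bounded inputs, fixed dimensions and a fixed, sufficiently large norm bound, we found the order of the worst-case complexity of deep Gaussian kMLPs in terms of the depth, the number of centers and the sample size. The exponential dependence on depth improves to a polynomial one, and no further improvement beyond constants is possible in this regime. We have not determined how the constants depend on $d_0$, $d$ and $A$, or whether the lower bound holds for the uniform input distribution.

## Appendix: Proofs

### Proof of Proposition 3.2

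Set the hidden biases to zero, so that all representations have Euclidean norm at most a constant $R$. For $\|\mathbf c\|,\|\mathbf u\|\le R$, Taylor's theorem gives

$$\Big|k(\mathbf c,\mathbf u)-e^{-\|\mathbf c\|^2-\|\mathbf u\|^2}\sum_{p<K}\frac{(2\langle\mathbf c,\mathbf u\rangle)^p}{p!}\Big|\le\frac{(2R^2)^K}{K!}.$$

With the truncated kernel, a unit in layer $i$ depends on its coefficients only through the linear forms $\sum_\nu\alpha_\nu e^{-\|\mathbf c_\nu\|^2}\mathbf c_\nu^\mu$, where $\mu$ is a multi-index of degree less than $K$. There are at most $K^{d_{i-1}}$ such forms.

Minimize the $\ell_1$ norm of the coefficients while preserving these forms. A basic optimal solution has at most $K^{d_{i-1}}$ nonzero entries and changes the unit by at most $2A(2R^2)^K/K!$. Do this for every unit. By stability, the output changes by at most $C^l(2R^2)^K/K!$. This is at most $\varepsilon$ for some $K=O(\lambda/\log\lambda)$.

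For (1), prune at accuracy $\varepsilon/2$. Layer $i$ then has $m_i\le\min\{m,C(\lambda/\log\lambda)^{d_{i-1}}\}$ centers. Regarding their representations as free parameters, the layer is described by $O(m_i)$ bounded real numbers. Round these toward zero to multiples of $e^{-C\lambda}$. Since $m_i$ is at most polynomial in $\lambda$, stability bounds the output error by $\varepsilon/2$ when $C$ is large. Hence $\log\mathcal N(\varepsilon)\le C\lambda\sum_i m_i$. Now use $\lambda/\log\lambda\le(\lambda/l)\kappa$ and $\lambda/l\le1+\log(1/\varepsilon)$. ∎

### Proof of Lemma 4.1

Define a layer $\mathbf B:\mathbb R^d\to\mathbb R^d$ by

$$B_j(\mathbf x)=\frac{k(\mathbf e_j,\mathbf x)-k(-\mathbf e_j,\mathbf x)}{1-e^{-4}}=e^{1-\|\mathbf x\|^2}\frac{\sinh 2x_j}{\sinh2}.$$

It fixes $\mathbf 0$ and each of its centers $E=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.

On the segment $\Sigma=[0,1]\mathbf e_1$, it acts as $\beta(s)=e^{1-s^2}\sinh(2s)/\sinh2$, and $\beta'>0$ there. The inequality $\coth x\le1/x+x/3$ gives

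$$\frac{d}{ds}\log\frac{\beta(s)}s=-2s+2\coth2s-\frac1s\le-\frac{2s}3.$$

Since $\beta(1)=1$, we have $\beta(s)>s$ on $(0,1)$.

Along $\Sigma$, the Jacobian $D\mathbf B$ is diagonal with positive entries. At $\mathbf 0$, all entries equal $2e/\sinh2>1$. At $\mathbf e_1$, the first is $2\coth2-2<1$ and the others are $2/\sinh2<1$. Since $\mathbf B$ is injective on $\Sigma$ and locally invertible there, it is a diffeomorphism between two neighborhoods of $\Sigma$. Negative powers of $\mathbf B$ refer to this inverse.

**Claim 1.** *There are a closed cube $U$ centered at $\mathbf u_0=\mathbf e_1/2$, and constants $a>0$ and $0<q<1$, such that:*

1. *All sets $\mathbf B^jU$, $j\in\mathbb Z$, lie in a compact subset of $[-2,2]^d$ on which $\mathbf B$ and $\mathbf B^{-1}$ are smooth.*
2. *$\mathbf B^jU\subset[-1,1]^d$ for $j\le0$, and $x_1\in[0,3/2]$ on $\mathbf B^jU$ for $j\ge0$.*
3. *The function $\chi(\mathbf x)=ax_1(1-x_1)$ satisfies $\chi>1$ on $U$, and $|\chi|\le q^{|j|}$ on $\mathbf B^jU$ for $j\ne0$.*

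*Proof of Claim 1.* The map $\mathbf B$ contracts a small ball around $\mathbf e_1$, and $\mathbf B^{-1}$ contracts a small ball around $\mathbf 0$. All but finitely many points of the orbit of $\mathbf u_0$ lie inside these balls. So, for small $U$, the sets $\mathbf B^jU$ stay uniformly close to this orbit and converge geometrically to its two limits. This gives items 1 and 2.

On $\Sigma$, the function $x_1(1-x_1)$ has its strict maximum at $\mathbf u_0$. After shrinking $U$, we can therefore choose $a$ with $\chi>1$ on $U$ and $\sup_{j\ne0}\sup_{\mathbf B^jU}|\chi|<1$. Since $\chi$ vanishes at both limits, geometric convergence gives item 3. □

Let $\rho\le1/2$ be half the side of $U$. Let $\Gamma$ be an equispaced product grid in $\mathbf u_0+[-\rho/2,\rho/2]^d$, with $K$ points per axis and spacing $\rho/K$. For a function $\psi$ on $U$, write

$$\operatorname{jet}\psi=(\psi(\mathbf u),\partial_1\psi(\mathbf u))_{\mathbf u\in\Gamma}.$$

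**Claim 2.** *For each $\delta\in(0,1)$ there are a set $Y\subset U$ of at most $C_\delta K^d$ points and a linear map $p\mapsto\psi_p=\sum_{\mathbf c\in Y}\theta_{\mathbf c}(p)k(\mathbf c,\cdot)$ such that $\operatorname{jet}\psi_p=p$, $\psi_p=0$ on $E$, and*

$$\|\theta(p)\|_1\le e^{C_\delta K\log2K}|p|,\qquad |\psi_p|+|\nabla\psi_p|\le\delta^{|j|}|p|\ \text{ on }\mathbf B^jU\quad(j\ne0).$$

*Proof of Claim 2.* Let $r$ be a large integer multiple of $K$, to be chosen. Put $M=2r+2K$, $h=\rho/M$ and $Y=\mathbf u_0+h\{0,\dots,M\}^d$. With $\mathbf v=\mathbf x-\mathbf u_0$ and $\xi_j(\mathbf x)=(e^{2hv_j}-1)/(2h)$, we have

$$k(\mathbf u_0+h\mu,\mathbf x)=e^{-h^2\|\mu\|^2}e^{-\|\mathbf v\|^2}\prod_j(1+2h\xi_j)^{\mu_j}.\tag{2}$$

Thus $e^{-\|\mathbf v\|^2}$ times any polynomial of degree at most $M$ in each $\xi_j$ is a kernel expansion on $Y$.

Define

$$\tilde\chi=a\big(\xi_1-\xi_1(\mathbf 0)\big)\big(\xi_1(\mathbf e_1)-\xi_1\big),\qquad \omega=e^{-\|\mathbf v\|^2}\big(\xi_1-\xi_1(-\mathbf e_1)\big)\tilde\chi^{\,r}.$$

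The function $\omega$ vanishes on $E$. By the mean value theorem, $\tilde\chi=e^{O(h)}\chi$ on $[-2,2]^d$. For large $r$ we therefore have $\tilde\chi\ge1$ on $U$, and $|\tilde\chi|\le q^{|j|/2}$ on $\mathbf B^jU$ for $j\ne0$. In particular, $\omega\ge c$ and $|\partial_1\omega|\le Cr\omega$ on $U$.

Set $\psi_p=\omega\,P(\boldsymbol\xi)$, where $P$ has degree less than $2K$ in $\xi_1$ and less than $K$ in each other variable. The condition $\operatorname{jet}\psi_p=p$ prescribes $P$ and $\partial_1P$ on the product grid $\boldsymbol\xi(\Gamma)$, with data of size at most $Cr|p|$. Hermite interpolation in the first variable and Lagrange interpolation in the others determine $P$ linearly from $p$.

On each axis, the nodes $\tau_1<\dots<\tau_K$ are bounded and have spacing at least $c/K$. The $i$th Lagrange polynomial $\ell_i$ therefore has coefficient $\ell_1$ norm at most

$$\frac{C^K}{(c/K)^{K-1}(i-1)!\,(K-i)!}\le e^{CK}.$$

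A bound of the same form holds for the Hermite basis polynomials $(\xi-\tau_i)\ell_i^2$ and $(1-2\ell_i'(\tau_i)(\xi-\tau_i))\ell_i^2$. Hence $P$ has coefficient norm at most $re^{CK}|p|$, with $C$ independent of $r$. On $\mathbf B^jU$, $j\ne0$, this gives

$$|\psi_p|+|\nabla\psi_p|\le r^2e^{CK}q^{|j|(r-1)/2}|p|.$$

The right side is at most $\delta^{|j|}|p|$ when $r=C_\delta K$ with $C_\delta$ large.

Finally, $e^{\|\mathbf v\|^2}\psi_p$ is a polynomial in $\boldsymbol\xi$ of degree at most $M$ in each variable, with coefficient norm at most $e^{C_\delta K}|p|$. Rewriting it in powers of $1+2h\xi_j$ costs a factor of at most $h^{-dM}$. The conversion (2) costs at most $e^{d\rho^2}$. This proves the bound on $\theta$. □

We apply Claim 2 coordinatewise to $\mathbb R^d$-valued functions. The constant $\delta$ is fixed below.

**The network.** The Gaussian Gram matrix on $E$ is invertible. So there are functions $a_{\mathbf e}$, each a fixed linear combination of Gaussians, such that

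$$k^\circ(\mathbf c,\mathbf u)=k(\mathbf c,\mathbf u)-\sum_{\mathbf e\in E}a_{\mathbf e}(\mathbf c)k(\mathbf e,\mathbf u)$$

vanishes for all $\mathbf c$ and all $\mathbf u\in E$. Given $p=(p_1,\dots,p_L)$, let $\mathbf G_0$ be the identity and put

$$\mathbf G_n(\mathbf x)=\mathbf B(\mathbf G_{n-1}(\mathbf x))+\sum_{\mathbf c\in Y}\theta_{\mathbf c}(p_n)\,k^\circ\big(\mathbf G_{n-1}(\mathbf B^{1-n}\mathbf c),\mathbf G_{n-1}(\mathbf x)\big).$$

By induction, every $\mathbf G_n$ fixes $E$ pointwise. Layer $n$ is therefore a valid kMLP layer with centers $E\cup\mathbf B^{1-n}Y$. Its norm is at most $C$ when $\|\theta(p_n)\|_1\le1$. Let $S_0$ be the union of these center sets.

At $p=0$ we have $\mathbf G_n=\mathbf B^n$. Also, $\sum_{\mathbf c}\theta_{\mathbf c}(p_n)k^\circ(\mathbf c,\cdot)=\psi_{p_n}$, because the difference is a kernel expansion on $E$ that vanishes on $E$. The centers outside $E$ move with $p$, but their coefficients vanish at $p=0$, so this motion has no first-order effect. The derivative of $\mathbf G_L(\mathbf x)$ at $0$ in direction $p$ is thus

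$$\sum_{n=1}^LD\mathbf B^{L-n}(\mathbf B^n\mathbf x)\,\psi_{p_n}(\mathbf B^{n-1}\mathbf x).\tag{3}$$

For $1\le i\le L$ and $\mathbf u\in U$, define

$$\mathbf H_i(\mathbf u)=\big[D\mathbf B^{L-i}(\mathbf B\mathbf u)\big]^{-1}(\mathbf G_L-\mathbf B^L)(\mathbf B^{1-i}\mathbf u),\qquad\Phi(p)=(\operatorname{jet}\mathbf H_i)_{i=1}^L.$$

The map $\Phi$ sends the parameter space to itself, and $\Phi(0)=0$.

**Claim 3.** *For a suitable $Q_1=\exp(C(L+K\log2K))$, every vector of maximum norm at most $1/(16Q_1)$ equals $\Phi(p)$ for some $p$ with $\max_n\|\theta(p_n)\|_1\le1$.*

*Proof of Claim 3.* By (3) and the chain rule, the $i$th block of $D\Phi(0)p$ is

$$\sum_{n=1}^L\operatorname{jet}\Big(\mathbf u\mapsto\big[D\mathbf B^{n-i}(\mathbf B\mathbf u)\big]^{-1}\psi_{p_n}(\mathbf B^{n-i}\mathbf u)\Big).$$

The term $n=i$ equals $p_i$. By Claim 1, the first two derivatives of $\mathbf B^{j}$ along these orbits are at most $C^{|j|}$. By Claim 2, each other term is then at most $(C_0\delta)^{|n-i|}|p|$, where $C_0$ depends only on $\mathbf B$ and $U$. Fix $\delta=1/(5C_0)$. In the operator norm induced by $|\cdot|$,

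$$\|D\Phi(0)-I\|\le2\sum_{j\ge1}5^{-j}=\frac12.$$

Next, view each layer as acting jointly on the representations of $\mathbf x$ and of all points of $S_0$. Use the maximum norm for these representations and the $\ell_1$ norm for $\theta$. On $\|\theta\|_1\le1$, the derivatives of this joint map up to order three are bounded by a constant, whatever the number of centers. By the chain rule, the derivatives of $\mathbf G_L$ up to order three in $(\mathbf x,\theta)$ are at most $e^{CL}$.

Together with Claim 2, this gives $\max_n\|\theta(p_n)\|_1\le1$ and $\|D^2\Phi(p)\|\le Q_1$ for $|p|\le1/Q_1$. Hence $\|D\Phi-I\|\le3/4$ on the ball $|p|\le1/(4Q_1)$. For $|w|\le1/(16Q_1)$, the map $p\mapsto p-\Phi(p)+w$ is a contraction of this ball into itself. Its fixed point solves $\Phi(p)=w$. □

For $\sigma=(i,\mathbf u)\in\{1,\dots,L\}\times\Gamma$, set $\mathbf x_\sigma(t)=\mathbf B^{1-i}(\mathbf u+t\mathbf e_1)$ for $0\le t\le\rho/2$. Let $z_\sigma^0$ and $\zeta^0_\sigma$ be the value and derivative at $0$ of the first coordinate of $\mathbf B^L\circ\mathbf x_\sigma$. Then $z^0_\sigma\in[0,3/2]$ and $|\zeta^0_\sigma|\le e^{CL}$.

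Changing these numbers by at most $1/Q$, and leaving the other coordinates unchanged, amounts to prescribing a value of $\Phi$ of norm at most $e^{CL}/Q$. Claim 3 realizes this value once the constant in $Q$ is large. Let $g$ be the first coordinate of the resulting $\mathbf G_L$. Since $|(g\circ\mathbf x_\sigma)''|\le e^{CL}\le Q$, Taylor's theorem completes the proof. ∎

### Proof of Lemma 4.2

Consider

$$f(s)=e^{\eta^2(1-s^2)}\frac{\sinh2\eta^2s}{\sinh2\eta^2}+\frac r{\eta^2}\Big(e^{\eta^2(1-s^2)}\frac{\cosh2\eta^2s}{\cosh2\eta^2}-1\Big).$$

This has the required form and fixes $\pm1$. As $\eta\to0$, it converges in $C^2([-2,2])$ to $s+r(1-s^2)$, uniformly for $r$ near $3/2$. The limit has maximum value $r+1/(4r)$, and it equals $-1$ at $s=-1$ and at $s=1+1/r$. The difference $r+1/(4r)-(1+1/r)$ changes sign at $r=3/2$.

By the intermediate value theorem, we can fix a small $\eta$ and an $r$ near $3/2$ such that:

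- $f$ has a critical point $s_*$ in an interval $I=[-1,s_1]$ with $s_1>3/2$;
- $f$ maps each of $[-1,s_*]$ and $[s_*,s_1]$ monotonically onto $I$;
- $f'(1)<-1$, and $-3.1\le f''\le-2.9$ on $I$.

**Claim 4.** *Every subinterval of $I$ of length $\delta\le1$ is mapped onto $I$ by $f^n$ when $n\ge C\log(2/\delta)$. If $z\in I$ and $f^n(z)=1$, then $c\le|(f^n)'(z)|\le C^n$.*

*Proof of Claim 4.* Put $\varrho(s)=(s+1)(s_1-s)$. The bounds on $f''$ give

$$f(s)+1\le1.55\,\varrho(s),\qquad s_1-f(s)\le1.55\,(s-s_*)^2,\qquad|f'(s)|\ge2.9\,|s-s_*|.$$

Hence $f'(s)^2\varrho(s)\ge2\varrho(f(s))$, and by iteration

$$(f^n)'(s)^2\varrho(s)\ge2^n\varrho(f^n(s)).$$

This proves the lower bound on the derivative. The upper bound is the chain rule.

Each maximal interval of monotonicity $I'$ of $f^n$ maps onto $I$. A change of variables gives $\int_{I'}\varrho^{-1/2}\le2^{-n/2}\int_I\varrho^{-1/2}=\pi2^{-n/2}$. So $I'$ has length at most $C2^{-n/2}$, and every interval of length $\delta$ contains such an $I'$ for the stated $n$. □

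Let $F=f^2$ and $\Lambda=F'(1)>1$. Let $I_-$ and $I_+$ be the first and last of the four intervals of monotonicity of $F$. They lie to the left and right of $s_*$, at distance at least $2\gamma$ for some $\gamma>0$. Both map onto $I$. So for every $y$, some $s\in I$ has $F^j(s)\in I_{y_j}$ for $1\le j\le J$.

Koenigs' linearization theorem (Milnor, 2006, §8), applied at the repelling fixed point $1$, gives a real analytic $\Psi$ near $0$ with

$$\Psi(0)=1,\qquad\Psi'(0)=1,\qquad F(\Psi(w/\Lambda))=\Psi(w).$$

Choose $w_0>0$ so that, for $|w|\le2w_0$, this identity holds, $\Psi(w)\in I$, and $1/2\le\Psi'(w)\le2$.

Put $H=J+\log Q$. We choose integers $n,n_1,n_2=O(H)$ that depend only on $Q$ and the parity of $T$.

1. Take $n\equiv T\pmod2$ so that $f^n$ maps every subinterval of $I$ of length $1/Q$ onto $I$. Choose $z\in[z^0-1/Q,z^0]$ with $f^n(z)=1$, and put $D=(f^n)'(z)$. Then $c\le|D|\le C^n$.
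2. Take $n_1$ with $2QC^n\Lambda^{-n_1}\le w_0$, and write $w=\Lambda^{-n_1}D\zeta$. As $\zeta$ ranges over $[\zeta^0,\zeta^0+1/Q]$, the point $\Psi(w)$ covers an interval of length at least $c\Lambda^{-n_1}/Q$.
3. Take $n_2$ so that $F^{n_2}$ maps every such interval onto $I$. Choose $\zeta$ with $F^{n_2+j}(\Psi(w))\in I_{y_j}$ for all $j\le J$.

Write $T=n+2\nu$ and set $t_j=\Lambda^{n_2+j-n_1-\nu}$. These offsets do not depend on $z^0$, $\zeta^0$ or $y$. When $T/H$ is large enough, $t_j\le1/Q$ and $\nu\ge n_2+J$.

If $|s-z-\zeta t_j|\le Qt_j^2$, then Taylor's theorem and $|(f^n)''|\le C^n$ give

$$\big|f^n(s)-1-\Lambda^{n_2+j-\nu}w\big|\le e^{CH}\Lambda^{-2\nu}.$$

Consequently $f^n(s)=\Psi(\Lambda^{n_2+j-\nu}w')$ for some $w'$ with $|w'-w|\le e^{CH}\Lambda^{-\nu}\le w_0$. The linearization identity gives

$$f^T(s)=F^{n_2+j}(\Psi(w')).$$

This point is within $e^{CH}\Lambda^{-\nu}$ of $I_{y_j}$. That distance is at most $\gamma$ when $T/H$ is large enough. ∎

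### Proof of Lemma 4.3

Finite Gaussian expansions with centers in $[-1,1]^d$ are dense in $C^1([-2,2]^d)$. Indeed, finite differences in the center at $\mathbf 0$ approximate every polynomial times $e^{-\|\mathbf x\|^2}$, and polynomials are dense in $C^1$.

Write points as $(s,\mathbf y)\in\mathbb R\times\mathbb R^{d-1}$, with $\mathbf y$ absent if $d=1$. Choose disjoint closed intervals $I_\omega\subset[-1,1]$ for $\omega\in\{\pm1\}^{d-1}$. Let $a_\omega$ be the increasing affine map taking $I_\omega$ onto $[-3,3]$, and put

$$\mathbf R_\omega(s,\mathbf y)=\big(a_\omega(s),\ \tfrac23\mathbf y+\tfrac12\omega\big).$$

Let $\epsilon=1/24$. Fix a Gaussian layer $\mathbf R$, with centers in $[-1,1]^d$, that is within $\epsilon/2$ of $\mathbf R_\omega$ in $C^1$ on each slab $I_\omega\times[-2,2]^{d-1}$. Derivatives are measured in the operator norm induced by $|\cdot|$. For some $\delta_0\in(0,1]$, moving its centers by at most $\delta_0$ keeps these distances at most $\epsilon$.

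By a *graph* we mean the graph of a 1-Lipschitz map $\varphi:[-2,2]\to[-2,2]^{d-1}$. Call a set *$\delta$-filling* if, for each $(s,\mathbf y)\in[-1,1]^d$, it contains a graph with $|\varphi(s)-\mathbf y|\le\delta$.

Take a smooth curve on $[-1,1]$ that traverses, at nonzero speed, the segments $[-3,3]\times\{\mathbf y\}$ for $\mathbf y$ in a finite $\delta_0/2$-net of $[-1,1]^{d-1}$. A close $C^1$ approximation by one-dimensional Gaussian expansions gives a first layer with a $\delta_0$-filling image.

Suppose that the current image is $\delta$-filling, with $\delta\le\delta_0$. It contains points within $\delta_0$ of the centers of $\mathbf R$. Using them as centers gives a valid next layer $\mathbf R'$. We show that the new image is $(3\delta/4)$-filling.

Fix a graph $\varphi$ and an index $\omega$, and follow $\mathbf R'(s,\varphi(s))$ for $s\in I_\omega$. The first coordinate increases at rate at least $3-\epsilon$ and crosses $[-2,2]$. The other coordinates change at rate at most $2/3+\epsilon$ and are bounded by $11/6+\epsilon<2$. So this curve contains a graph $\varphi_\omega$.

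Given $\mathbf p=(s,\mathbf y)\in[-1,1]^d$, let $\omega$ be the sign vector of $\mathbf y$, with either sign at zero. Since $\frac32(\frac12+\epsilon)\le1$, the map

$$\mathbf p'\mapsto\mathbf R_\omega^{-1}\big(\mathbf p-(\mathbf R'-\mathbf R_\omega)(\mathbf p')\big)$$

sends $I_\omega\times[-1,1]^{d-1}$ into itself. By Brouwer's theorem it has a fixed point $(s',\mathbf y')$, and then $\mathbf R'(s',\mathbf y')=\mathbf p$.

Choose a graph in the current image with $|\varphi(s')-\mathbf y'|\le\delta$. The point $\mathbf R'(s',\varphi(s'))$ differs from $\mathbf p$ by at most $\epsilon\delta$ in the first coordinate and $(2/3+\epsilon)\delta$ in the others. It lies on the graph of $\varphi_\omega$, so

$$|\varphi_\omega(s)-\mathbf y|\le(2/3+2\epsilon)\delta=3\delta/4.$$

Induction completes the proof. ∎

### Proof of Theorem 3.1

**Upper bounds.** Networks that realize distinct labelings with margin 1 are at uniform distance at least 2. Thus $2^{\operatorname{fat}(l,m)}\le\mathcal N(1/2)$, and (1) gives $\operatorname{fat}(l,m)\le CV$. Dudley's inequality (Vershynin, 2018, §8.1) and (1) give

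$$\mathcal G_N(l,m;P)\le\frac C{\sqrt N}\int_0^{2A}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\le C\sqrt{V/N}.$$

**Claim 5.** *Let $L,K,J\ge1$ and $T\ge C(L+K\log2K+J)$. Some $LK^dJ$ points of $[-1,1]^d$ are shattered with margin 2 by kMLPs of depth $L+T$, width $d$ and norm at most $C$. They use at most $CK^d$ centers per layer, all from one label-independent set of size at most $CLK^d$. If $L=1$, width one suffices.*

*Proof of Claim 5.* Take the points $\mathbf x_\sigma(t_j)$ from Lemmas 4.1 and 4.2. Given labels $y_{\sigma,j}$, Lemma 4.2 selects $z_\sigma,\zeta_\sigma$ for each $\sigma$, and Lemma 4.1 supplies $g$.

Let layer $L$ output $\eta g(\mathbf x)\mathbf e_1$. The centers $\pm\mathbf e_1$ are then represented by $\pm\eta\mathbf e_1$. A layer with these two centers implements $\eta s\mathbf e_1\mapsto\eta f(s)\mathbf e_1$ and leaves them in place. Append $T-1$ such layers, followed by an output layer computing $2(f(s)-s_*)/\gamma$. By Lemma 4.2, all labels are realized with margin 2. In particular, the points are distinct. □

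**Claim 6.** *For large $l$, there are sets $X_0,S_0\subset\mathbb X$ with $cV\le\#X_0\le V$ and $\#S_0\le CV/l$, such that $\mathbb F_{l,m}(S_0)$ shatters $X_0$ with margin 1.*

*Proof of Claim 6.* Let $\epsilon>0$ be a small constant. Apply Claim 5 with

$$L=J=\lfloor\epsilon l\rfloor,\qquad K=\max\{1,\lfloor\epsilon\min(m^{1/d},\kappa)\rfloor\},$$

and the least allowed $T$. Then $L+T\le C\epsilon l$ for large $l$. Also $CK^d\le m$ when $\epsilon$ is small and $m_0$ is large.

Identify $[-1,1]$ with the first axis of $\mathbb X$, and prepend the stack of Lemma 4.3 with $n=l-L-T\ge l/2$. Replace each shattered point and each center by an input whose image is within $C(3/4)^n$ of it, and keep all coefficients. By stability, the outputs change by at most $C^{L+T}(3/4)^{l/2}$. This is at most 1 for small $\epsilon$ and large $l$.

We have shattered at least $cl^2\min\{m,\kappa^d\}$ points with margin 1. The centers, including those of the new stack, come from a fixed set of size at most $CLK^d+Cl\le CV/l$.

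For the other term of $V$, apply Claim 5 in dimension $d_0$ with

$$L=1,\qquad T=l-1,\qquad J=\lfloor\epsilon l\rfloor,\qquad K=\max\{1,\lfloor\epsilon\min(m^{1/d_0},\kappa)\rfloor\}.$$

This shatters at least $cl\min\{m,\kappa^{d_0}\}$ points with at most $CV/l$ centers in total. It needs only width one, and the unused coordinates are set to zero. Take the larger of the two constructions. □

Claim 6 proves $\operatorname{fat}(l,m)\ge cV$.

**Lower bound on the Gaussian complexity.** Let $P$ be the equal mixture of the uniform distributions on $X_0$ and $S_0$. Let $\mathcal E$ be the event that the sample contains $S_0$. Since $N\ge V$,

$$\Pr(\mathcal E^c)\le\#S_0\,e^{-N/(2\#S_0)}\le CVe^{-cl}\le1/24$$

for large $l$, because $V$ is at most polynomial in $l$.

Let $N_{\mathbf x}$ count the occurrences of $\mathbf x\in X_0$ in the sample. On $\mathcal E$, choose a network that labels each $\mathbf x\in X_0$ by the sign of $\sum_{n:\mathbf X_n=\mathbf x}Z_n$. This choice does not depend on the remaining $Z_n$, so their terms have mean zero. Off $\mathcal E$, the supremum is nonnegative because the class contains zero. Hence

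$$\mathcal G_N(l,m;P)\ge\frac{\sqrt{2/\pi}}N\sum_{\mathbf x\in X_0}\mathbb E\big[\sqrt{N_{\mathbf x}}\,\mathbf 1_{\mathcal E}\big].$$

Each $N_{\mathbf x}$ is binomial with mean $\mu\ge N/(2\#X_0)\ge1/2$. The Paley–Zygmund inequality gives

$$\Pr(N_{\mathbf x}\ge\mu/2)\ge\frac{\mu^2}{4(\mu^2+\mu)}\ge\frac1{12}.$$

This event and $\mathcal E$ therefore occur together with probability at least $1/24$. It follows that $\mathcal G_N(l,m;P)\ge c\sqrt{\#X_0/N}\ge c\sqrt{V/N}$. ∎

### Proof of Corollaries 3.3 and 3.4

At width $d$ and $m=\infty$, Theorem 3.1 gives at least $2^{cl^2\kappa^d}$ networks at pairwise distance at least 2. Approximations to them within $1/2$ are at pairwise distance at least 1. So any approximating class has $\log\mathcal N(1/3)\ge cl^2\kappa^d$.

With $m$ centers per layer, (1) bounds this entropy by $Cl^2m$. This forces $m\ge c\kappa^d$, and Corollary 3.3 follows after decreasing $c$.

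For Corollary 3.4, apply the lower bound at width $d'$ and apply (1) at width $d$. This gives $C(l')^{d+2}\ge l^{d'+2}/\log^{d'}l$. ∎

### Proof of Proposition 3.5

Let $n=\lfloor2^{l/2-1}\rfloor$, $\Delta=2/(n+1)$ and $x_i=-1+i\Delta$ for $0\le i\le n+1$. For $1\le i\le n$, the function

$$h_i=2\cosh(\Delta)\,k(x_i,\cdot)-k(x_{i-1},\cdot)-k(x_{i+1},\cdot)$$

equals $2\sinh\Delta$ at $x_i$ and vanishes at every other node.

Given labels $y_1,\dots,y_n$, use $(2n)^{-1}\sum_{y_i=1}h_i$ as the first layer. Its norm is at most $1+\cosh1<4$. It sends $x_0$ and the negative examples to $0$, and the positive examples to $\sinh(\Delta)/n\ge n^{-2}$.

In each later layer, use the single center $x_0$ and the map $u\mapsto4(1-e^{-|u|})$. This map fixes $0$ and is at least $\min\{2u,2\}$ for $u\ge0$. After $l$ layers, the positive examples have value at least $\min\{2^{l-1}n^{-2},2\}=2$. Subtracting 1 from the output bias gives margin 1. ∎
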